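# Two People per Location: A Short Proof that Location Extension Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Location extension asks whether a histogram on two attributes can be divided among locations when both one-way marginals are public at every location. Abowd et al. showed that this problem is NP-complete, even if one attribute has only three values. Their proof invokes a theorem of De Loera and Onn, which in turn rests on the hardness of three-dimensional matching.

We replace this chain with one short reduction from 3-SAT. A location with two residents behaves like a graph edge that hands one token to each of its ends, so the reduction needs no calculations with tables. It also shows that the problem remains NP-complete when every location has exactly two residents.

## 1. INTRODUCTION

The Census TopDown algorithm [1] produces a differentially private national histogram and then assigns its records to smaller and smaller regions. The result has to agree with whatever is publicly known about those regions. The central hardness result of Abowd et al. [1, Theorem 2] is that deciding whether such an assignment exists is NP-complete, even when the public knowledge is just two one-way marginals per location. This paper gives a simpler proof of that theorem.

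### 1.1 Locations with Two Residents

The proof uses only the smallest locations that leave any choice open.

EXAMPLE 1. *A block has two residents. It is public that one is male and one is female, and that one is 30 years old and the other 70. There are two possible tables for the block. Picture the ages 30 and 70 as vertices, and the block as an edge between them carrying the tokens "male" and "female." Choosing a table means giving one token to each end. The national histogram says which tokens each vertex must collect from all of its edges together.*

Any loopless graph can be drawn in this way, with any pair of distinct tokens on each edge. That freedom is enough to write down a Boolean formula directly.

### 1.2 Contributions of the Paper

We prove [1, Theorem 2] in full, including the case in which any chosen attribute has exactly three values. The only outside fact used is that 3-SAT is NP-complete. In the basic construction every location has two residents and no count exceeds 3.

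Section 2 defines the problem and Section 3 discusses earlier proofs and the ideas we borrow. Section 4 states the results and Section 5 concludes. Appendices A and B contain the whole proof. Appendix C gives an optional shortcut for readers who take the hardness of three-dimensional matching as known.

## 2. PROBLEM STATEMENT

### 2.1 Notation

The attributes $R_1$, $R_2$ and $L$ (location) have finite, explicitly listed domains $\Omega_1$, $\Omega_2$ and $\Omega_L$. We write their values as $a$, $v$ and $\ell$. A *histogram* is an array of nonnegative integers. The histogram to be extended is $\widetilde H^0[a,v]$. The public marginals on $R_1$ and $R_2$ at location $\ell$ are $P[a,\ell]$ and $Q[v,\ell]$.

### 2.2 The Decision Problems

PROBLEM 1 (LOCATION EXTENSION). *Given histograms $\widetilde H^0$, $P$ and $Q$, is there a histogram $\widetilde H$ such that, for all values of the free indices,*

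$$\sum_\ell \widetilde H[a,v,\ell]=\widetilde H^0[a,v],\qquad \sum_v \widetilde H[a,v,\ell]=P[a,\ell],\qquad \sum_a \widetilde H[a,v,\ell]=Q[v,\ell]\,? \tag{1}$$

Example 1 suggests the following special case.

PROBLEM 2 (TOKEN DISTRIBUTION). *We are given a loopless graph, possibly with parallel edges. Each edge carries two distinct tokens from $\{\mathsf T,\mathsf F,\mathsf N\}$, and each vertex has a multiset of tokens called its demand. Can each edge give one of its tokens to each end so that every vertex receives exactly its demand?*

The tokens stand for true, false and neutral.

We reduce from 3-SAT: given a conjunction of clauses, each a disjunction of three literals, decide whether some truth assignment satisfies it. This problem is NP-complete [2, 6].

## 3. RELATED WORK

Irving and Jerrum [7] proved that it is NP-complete to decide whether a three-way table with given two-way marginals exists. De Loera and Onn [3] proved this with one dimension equal to 3, and later showed that such tables can represent all bounded integer programs [4]. The proof in [1] identifies Problem 1 with the table problem and cites [3].

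The argument in [3] is the closest earlier work. It converts an instance of three-dimensional matching into marginals for a $3\times n^2\times 3n$ table, divides the table into nine blocks, and determines their entries in turn. Behind it lies the reduction from 3-SAT to three-dimensional matching, with its truth-setting, satisfaction-testing and garbage-collection components [6]. Our single construction replaces both reductions, and has neither the block computation nor the garbage-collection stage. De Loera and Onn also obtain an affine bijection between polytopes, which the hardness theorem does not need.

Several of our ingredients are borrowed:

- Our slot vertices take one token of each kind from three edges that carry the three different pairs. This is a local form of the cyclic pattern of zero marginals in [3].
- Copying a variable around a cycle with two states is standard [6]. Marx [8] and Puleo [9] use such cycles for list edge coloring and disjoint matchings. Both problems are close to ours and to the three-period timetable problem, which Even, Itai and Shamir [5] proved NP-complete.
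- Giving each clause two units of slack comes from the textbook reduction to Subset Sum [10].
- Pairing each clause with a negated copy appears, for example, in Woodroofe [11].

What we add is the use of two-person locations as edges, which lets these ingredients be joined with no intermediate gadgets. We are not aware of an earlier statement of the two-resident restriction.

## 4. HARDNESS RESULTS

We first make Example 1 precise.

LEMMA 1. *Given an instance of token distribution, let $\Omega_1=\{\mathsf T,\mathsf F,\mathsf N\}$, let $\Omega_2$ be the set of vertices, and let $\Omega_L$ be the set of edges. Put $P[a,\ell]=1$ if $\ell$ carries $a$, and $Q[v,\ell]=1$ if $v$ is an end of $\ell$, with all other entries 0. Let $\widetilde H^0[a,v]$ be the number of copies of $a$ demanded by $v$. Then a histogram satisfying (1) exists if and only if the demands can be met.*

The proof is in Appendix A.

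To encode a formula, we give each variable a cycle. The neutral tokens on the cycle must all move in the same direction, and that direction is the value of the variable. Each clause then receives the truth values of its literals and counts them.

THEOREM 1. *Location extension is NP-complete. It remains so on instances in which every domain has at least three values and no input count exceeds 3, under either of the following further restrictions:*

*(a) $R_1$ has exactly three values and every location has exactly two residents;*

*(b) one prescribed attribute among $R_1,R_2,L$ has exactly $k$ values, for any fixed $k\ge 3$.*

The proof is in Appendix B.

Because the counts are bounded, the hardness is in the domain sizes and the number of locations. It does not matter whether the input is given as counts or as a table of records. Theorem 1 therefore contains [1, Theorem 2].

It also gives the hardness asserted in [1, Theorem 1], where a one-attribute table is extended to two attributes under linear constraints. One simply treats the pair $(R_1,R_2)$ as a single attribute.

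Neither number in (a) can be lowered unless P = NP. A location with at most one resident has its table determined by its marginals. If an attribute has at most two values, Problem 1 is solvable in polynomial time [3, Section 1.1].

## 5. CONCLUSIONS AND FUTURE WORK

Location extension is already hard when $R_1$ has three values and each location has two residents. Confining attention to this case turns the table equations into a graph problem that expresses 3-SAT directly. It would be useful to know which restrictions on the graph make extension tractable, and whether the small blocks in real census data satisfy them.

# APPENDIX

## A. PROOF OF LEMMA 1

PROOF. Let edge $\ell$ have tokens $a,b$ and ends $u,v$. The last two equations in (1) say that $\widetilde H[\cdot,\cdot,\ell]$ is a $2\times2$ permutation matrix on $\{a,b\}\times\{u,v\}$ and is zero elsewhere. The two such matrices are the two ways to give one token to each end. The first equation says that every vertex receives its demand. □

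## B. PROOF OF THEOREM 1

PROOF. The problem is in NP, since a solution has $|\Omega_1||\Omega_2||\Omega_L|$ entries, each bounded by an input count.

**Construction.** Let $\phi$ be a 3-SAT formula with $m\ge1$ clauses. Regard each clause $C$ as a list of three literals, and let $\overline C$ be the list of their negations. Call the $6m$ positions in these $2m$ lists *slots*. The vertices of the graph are the slots and the lists, with the following demands.

| Vertex | Demand |
|---|---|
| each slot | $\mathsf{T\,F\,N}$ |
| each $C$ | $\mathsf{T\,T\,T\,F\,F}$ |
| each $\overline C$ | $\mathsf{F\,F\,F\,T\,T}$ |

There are three kinds of edges.

1. For each variable $x$ of $\phi$, equally many slots hold $x$ and $\neg x$. Join them in a directed cycle on which $x$ and $\neg x$ alternate. (A cycle of length two is a pair of parallel edges.) An edge leaving an $x$-slot carries $\{\mathsf N,\mathsf T\}$, and an edge leaving a $\neg x$-slot carries $\{\mathsf N,\mathsf F\}$.
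2. Join each slot to its list by an edge carrying $\{\mathsf T,\mathsf F\}$.
3. Join each $C$ to $\overline C$ by two edges, each carrying $\{\mathsf T,\mathsf F\}$.

**The slot demands encode a truth assignment.** Each slot needs exactly one $\mathsf N$. If a cycle edge sends its $\mathsf N$ forward, the next edge must therefore do so too. So the cycle of $x$ has two possible states.

- *Every $\mathsf N$ goes forward; call $x$ true.* Each slot also receives the non-neutral token of its outgoing edge. This is $\mathsf T$ at an $x$-slot and $\mathsf F$ at a $\neg x$-slot.
- *Every $\mathsf N$ goes backward; call $x$ false.* Each slot also receives the non-neutral token of its incoming edge. By alternation, this is $\mathsf F$ at an $x$-slot and $\mathsf T$ at a $\neg x$-slot.

In both states the cycle gives each slot one $\mathsf N$ and the truth value of its literal. The slot's demand is then met exactly when its remaining edge gives it the opposite value, and hence gives the literal's value to the list. Thus the ways of meeting all slot demands on edges of kinds 1 and 2 correspond exactly to the truth assignments, and each list receives the values of its three literals.

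**The list demands test the assignment.** Suppose $C$ has $t$ true literals. Its two edges to $\overline C$ can supply zero, one or two more copies of $\mathsf T$. So it can end with exactly three $\mathsf T$'s among its five tokens if and only if $t\ge1$. The five tokens received by $\overline C$ are the opposites of those received by $C$, so its demand is met whenever that of $C$ is. Different clauses use different edges of kind 3. Hence all demands can be met if and only if $\phi$ is satisfiable.

**The restrictions.** Lemma 1 now gives, in polynomial time, an equivalent instance of location extension. It has domain sizes $3$, $8m$ and $14m$, two residents per location, and no count above 3. This proves (a). For (b), add $k-3$ values with zero counts to $\Omega_1$, and then permute the roles of the three attributes, in which (1) is symmetric. □

## C. A SHORTCUT FROM THREE-DIMENSIONAL MATCHING

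This appendix is not needed for Theorem 1. It shows that Lemma 1 also shortens the route taken in [3], whose cyclic pattern it uses, to a few lines.

Three-dimensional matching is the following NP-complete problem [6]. Given disjoint sets $X_0,X_1,X_2$ and triples $M\subseteq X_0\times X_1\times X_2$, decide whether some subset of $M$ covers every element exactly once. We may assume that each element $x$ lies in $d_x\ge1$ triples.

Name the tokens $0,1,2$ modulo 3. Join each triple to its element in $X_i$ by an edge carrying $\{i,i+1\}$. Each triple demands $\{0,1,2\}$. Each $x\in X_i$ demands one $i$ and $d_x-1$ copies of $i+1$.

A triple receives tokens $i+\varepsilon_i$ for $i=0,1,2$, with $\varepsilon_i\in\{0,1\}$. Meeting its demand forces $\varepsilon_0+\varepsilon_1+\varepsilon_2\equiv0\pmod 3$, so the $\varepsilon_i$ are all 0 or all 1. Both choices meet the demand. Call the triple *chosen* in the second case. An element of $X_i$ receives $i$ from its chosen triples and $i+1$ from the others. Its demand is therefore met if and only if it lies in exactly one chosen triple. □
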